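# Statistical Suboptimality and Low-Degree Optimality of Margin Maximization on Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei, Vardi, Bartlett and Srebro studied $n$ samples from $k$ nearly orthogonal clusters in $\mathbb R^d$ whose means have norm $r$. They showed that max-margin linear classifiers and KKT points of leaky ReLU networks overfit benignly when $\theta=nr^4/(k^2d)$ diverges. We ask whether the factor $k^2$ comes from their proof, from these classifiers, or from the learning problem. For Gaussian clusters with random means and label noise rate $\eta$, every KKT point has limiting clean error $\Phi(-(1-2\eta)\sqrt\theta)$, whereas exhaustive search has vanishing error once $\theta\gg(\log k)/k$. Our main result is that low-degree algorithms share this loss. For $\theta<1/2$ and growing degree $o((n/k^2)^{1/9})$, we identify the best polynomial predictor that is given the clean labels. Without label noise, every KKT point asymptotically makes the same predictions as this predictor, and the threshold is sharp: at $\theta=1/2$ the best low-degree error drops from about $24\%$ to zero. With label noise, KKT points match our lower bound using $(1-2\eta)^{-2}$ times as many samples, and we locate the threshold within a factor of two.

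## 1 Introduction

For a mixture of two high-dimensional Gaussians, interpolating noisy labels is known to cost little. Max-margin linear classifiers and two-layer networks attain the minimax error up to a constant in the exponent [CL21, FCB22].

Frei, Vardi, Bartlett and Srebro [FVBS23a] extended benign overfitting to mixtures of $k$ clusters. They showed that on nearly orthogonal data, every Karush–Kuhn–Tucker (KKT) point of the margin problem for a leaky ReLU network classifies by a nearly uniform average of the training examples. They deduced that its excess error is at most $\exp(-c\theta)$, where
$$\theta=\frac{nr^4}{k^2d}.$$
Since $k$ may grow polynomially in their theorem, the factor $k^2$ matters. An average ignores the division of each class into clusters, so one may suspect that a better method would avoid this factor.

We determine how much averaging loses. The factor $k^2$ is necessary for KKT points, while the statistical threshold has $k\log k$ in its place. However, low-degree polynomials, a standard model of efficient inference, cannot exploit the clusters until $\theta=1/2$. With clean labels, KKT points are exactly optimal among low-degree classifiers below that value. The limiting errors for clean labels are as follows.

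| Regime | Every KKT point | Best low-degree classifier | Best classifier |
|---|---|---|---|
| $\theta\le(\log k)/(4k)$ | $1/2$ | $1/2$ | $1/2$ |
| $(\log k)/k\ll\theta\ll1$ | $1/2$ | $1/2$ | $0$ |
| constant $\theta<1/2$ | $\Phi(-\sqrt\theta)$ | $\Phi(-\sqrt\theta)$ | $0$ |
| constant $\theta>1/2$ | $\Phi(-\sqrt\theta)$ | $0$ | $0$ |

The main difficulty is the third row, which requires the exact value of a nontrivial error at polynomially large degree.

### Related work

**Benign overfitting.** Later work on leaky ReLU networks has relaxed near-orthogonality for two clusters [KGM+24, Has25], with upper and lower error bounds that agree up to constants in the exponent. Buna, Liu and Rebeschini [BLR26] study the minimax optimality of early stopping for Gaussian mixtures. For two balanced isotropic clusters with clean labels, the sample average is Bayes optimal; see, for instance, [MKL+20]. With many clusters, averaging is known to harm adversarial robustness [FVBS23b, LPLL25]. We know of no earlier comparison of its accuracy with that of the best efficient classifier in this setting.

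**Clustering.** For unlabeled mixtures, Lesieur et al. [LDB+16] predicted a gap between the scales $k\log k$ and $k^2$. The statistical scale was established in [BMV+18, EGV24]. Even, Giraud and Verzelen [EGV24, EGV25] showed that low-degree polynomials are no better than a trivial estimator below the spectral threshold, which is $\theta=1$ in our notation. Those results do not determine the error with labels. Labels allow nontrivial prediction at every $\theta>0$, and they move the threshold. Computational effects of supervision in a sparse model are studied in [YWY+16].

**Low-degree estimation.** We build on the Jensen argument of Schramm and Wein [SW22] and on the dual certificates of Sohn and Wein [SW25]. Exact nontrivial low-degree errors are known in rank-one matrix estimation, at constant degree [MW22] and recently at growing degree [Li26, FJSW26]. Li also applies Jensen's inequality conditionally. Our signal has rank $k$, which may be nearly $\sqrt n$, and our certificate is different. Our algorithm uses the self-avoiding walk method of Hopkins and Steurer [HS17].

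## 2 Preliminaries

**Notation.** We write $\Phi$ for the standard Gaussian distribution function and $(d)_j=d(d-1)\cdots(d-j+1)$. Limits are taken as $n\to\infty$. The noise rate $\eta\in[0,1/2)$ and the slope $\gamma\in(0,1)$ are fixed.

**The setting.** We use the clustered distribution of [FVBS23a, Section 5], with Gaussian noise and random means. Let $k=2K$. Clusters $1,\dots,K$ have label $+1$ and the others have label $-1$. The means $\mu^{(1)},\dots,\mu^{(k)}$ are independent $\mathsf N(0,vI_d)$ vectors, where $v=r^2/d$. Independently for $i=0,\dots,n$, draw
$$q_i\sim\mathsf{Unif}([k]),\qquad z_i\sim\mathsf N(0,I_d),\qquad x_i=\mu^{(q_i)}+z_i .$$
The clean label $\tilde y_i$ is the label of cluster $q_i$. The observed label $y_i$ is $\tilde y_i$ flipped with probability $\eta$.

A classifier $h$ sees $(x_i,y_i)_{i=1}^n$ and the test point $x_0$. Its *clean error* is $\operatorname{err}(h)=\mathbb P(h\ne\tilde y_0)$. Its error on the noisy test label is $\eta+(1-2\eta)\operatorname{err}(h)$, so an interpolating classifier overfits benignly exactly when its clean error vanishes.

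We assume throughout:

- **(A1)** $k\to\infty$ and $n/k^2\to\infty$.
- **(A2)** $d/(n^2\log n)\to\infty$.
- **(A3)** $\theta_n:=nr^4/(k^2d)\to\theta\in[0,\infty)$.

The first two parallel the conditions on $n$ and $d$ in [FVBS23a]. For example, $k\asymp n^{1/4}$, $d=n^3$ and $r\asymp n^{5/8}$ satisfy (A1)–(A3) and, with high probability, all four conditions (CL1)–(CL4) of that paper.

**Margin maximization.** For an even width $m$, let
$$f(x;W)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \phi(t)=\max(\gamma t,t),$$
where half of the $a_j$ equal $1/\sqrt m$ and half equal $-1/\sqrt m$. The margin problem is
$$\min_W\|W\|_F^2\quad\text{subject to}\quad y_if(x_i;W)\ge1\ \text{ for all } i\in[n]. \tag{1}$$
A *KKT classifier* is either $\operatorname{sign}f(\cdot\,;W)$ for a KKT point $W$ of (1), at any even width, or the max-margin linear classifier. On nearly orthogonal data, gradient flow on the logistic loss converges in direction to such a classifier from any initialization [FVBS23a, Section 2 and Proposition 3.4].

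## 3 Statistical Suboptimality of KKT Points

Define the averaging scores
$$H=\frac1{\sqrt{nd}}\sum_{i=1}^ny_i\langle x_i,x_0\rangle,\qquad \tilde H=\frac1{\sqrt{nd}}\sum_{i=1}^n\tilde y_i\langle x_i,x_0\rangle .$$
We first sharpen the error bound of [FVBS23a] to an exact limit.

**Proposition 3.1.** *With probability $1-o(1)$ over the means and the training data, the following hold uniformly over all KKT classifiers $h$, with probabilities taken over the test point:*
$$\mathbb P(h\ne\operatorname{sign}H)=o(1),\qquad \mathbb P(h\ne\tilde y_0)=\Phi\big(-(1-2\eta)\sqrt\theta\big)+o(1).$$

Thus no KKT classifier overfits benignly while $\theta_n$ stays bounded. Much less signal is needed if computation is free.

**Proposition 3.2.** *If $k\theta_n/\log k\to\infty$, then some classifier has clean error $o(1)$. If $k\theta_n\le\frac14\log k$, then every classifier has clean error at least $\frac12-o(1)$.*

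Proposition 3.2 is the supervised counterpart of the clustering thresholds in [BMV+18, EGV24], and its proof uses standard arguments. Both proofs appear in Appendix A. Together the propositions show that when $k\log k\ll nr^4/d\ll k^2$, every KKT classifier is at chance although the Bayes clean error vanishes.

## 4 Low-Degree Optimality of KKT Points

Let $\mathcal P_D$ be the space of predictors that, for each value of $(y_1,\dots,y_n)$, are polynomials of total degree at most $D$ in the coordinates of $x_0,\dots,x_n$. The dependence on the labels is unrestricted. Let $\tilde{\mathcal P}_D\supseteq\mathcal P_D$ also allow unrestricted dependence on the clean training labels.

**Definition 4.1.** A sequence of $\{\pm1\}$-valued classifiers $h$ has *degree $D$* if $\inf_{g\in\mathcal P_D}\mathbb E(h-g)^2\to0$.

Put $T(\theta)=\mathbb E\tanh^2(\theta+\sqrt\theta\,\xi)$, where $\xi\sim\mathsf N(0,1)$. Our main theorem identifies the best polynomial predictor.

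**Theorem 4.2.** *Suppose that $\theta<1/2$, $D\to\infty$ and $D^9=o(n/k^2)$. Let $g_D$ minimize $\mathbb E(g-\tilde y_0)^2$ over $g\in\tilde{\mathcal P}_D$. Then*
$$\mathbb E\big(g_D-\tanh(\sqrt\theta\,\tilde H)\big)^2\to0,\qquad \mathbb E(g_D-\tilde y_0)^2\to1-T(\theta).$$

If $n\ge k^{2+\epsilon}$, the degree may be a fixed power of $n$. Even so, the optimal polynomial asymptotically uses only one statistic of the data, and that statistic is linear in the test point.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2:*

1. *Every degree-$D$ classifier has clean error at least $\Phi(-\sqrt\theta)-o(1)$.*
2. *Every measurable choice of KKT classifier has degree $D$.*
3. *If $\eta=0$, every such choice attains the bound in part 1. If also $\theta>0$, it agrees with $\operatorname{sign}g_D$ with probability $1-o(1)$.*

The proofs appear in Appendix B. For $\eta>0$, Proposition 3.1 shows that a KKT classifier trained on $n/(1-2\eta)^2$ samples attains the bound that part 1 gives for $n$ samples. In particular, no classifier of this degree overfits benignly when $\theta<1/2$.

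## 5 A Sharp Threshold for Efficient Classification

Above a constant value of $\theta$, efficient methods can use the clusters.

**Theorem 5.1.** *Suppose that $\theta\,(1+(1-2\eta)^2)>1$. Then there are $D=O(\log n)$ and $g\in\mathcal P_D$ with $\mathbb E(g-\tilde y_0)^2\to0$. Moreover, a randomized algorithm that knows $k,r,\eta$ and uses $\operatorname{poly}(n,d)$ arithmetic operations has clean error $o(1)$.*

The proof appears in Appendix C. The classifier $\operatorname{sign}g$ has degree $D$, because $|\operatorname{sign}g-g|\le|\tilde y_0-g|$. Combining this with Corollary 4.3 gives the following.

**Corollary 5.2.** *Let $\eta=0$ and $\log n\ll D\ll(n/k^2)^{1/9}$. The smallest limiting error of a degree-$D$ classifier is $\Phi(-\sqrt\theta)$ if $\theta<1/2$, and is $0$ if $\theta>1/2$. KKT classifiers attain it in the first case and do not attain it in the second.*

The optimal error therefore jumps from $\Phi(-1/\sqrt2)\approx0.24$ to zero, while the error of KKT points is continuous in $\theta$. For $\eta>0$, the threshold for vanishing low-degree error lies between $1/2$ and $1/(1+(1-2\eta)^2)<1$.

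## 6 Proof intuition

Fix the clean labels. For two points of the same class, write
$$\mathbf 1(q_i=q_j)=\frac1K+\frac1K\chi_{ij},\qquad \chi_{ij}:=K\,\mathbf 1(q_i=q_j)-1. \tag{2}$$
The first term alone describes a model with one cluster per class, in which averaging is asymptotically Bayes optimal. Everything that averaging misses is in the second term.

A product of inner products $\langle x_i,x_j\rangle$ corresponds to a multigraph on the samples. The matching product of the $\chi_{ij}$ has mean zero whenever this multigraph has a leaf. So the clusters become visible only through cycles.

A class has $N\approx n/2$ training points, and hence about $N^{\ell-1}$ cycles of length $\ell$ through the test point. Each edge has squared signal-to-noise ratio $r^4/(K^2d)\approx2\theta/N$, and closing the cycle gains a factor $K^2$. The total is of order
$$\frac{K^2}{N}(2\theta)^\ell .$$
If $2\theta<1$, the sum over all lengths vanishes. If $2\theta>1$, the contribution diverges at a length $\ell=O(\log n)$.

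To obtain an exact error, we bound the low-degree correlation by an expression that contains a free power series. We choose this series to imitate the Bayes rule of the model with one cluster per class. The cycle count then controls the remainder.

## 7 Discussion

The averaging property of KKT points is statistically wasteful on clustered data, but below a sharp threshold it loses nothing relative to low-degree algorithms when the labels are clean.

Two limitations remain. First, our lower bound is unconditional for polynomials, but it is only evidence about general efficient algorithms, and low-degree predictions can fail [BHJK25]. Second, with noisy labels we have determined neither the exact optimal error below the threshold nor the exact location of the threshold. It would also be interesting to know whether gradient flow on some other architecture attains vanishing error at a finite value of $\theta$.

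## A Proofs for Section 3

### A.1 Preliminary concentration inequalities

Let $X,Z\in\mathbb R^{n\times d}$ have rows $x_i,z_i$ for $i\in[n]$, and let $\mathsf M\in\mathbb R^{k\times d}$ have rows $\mu^{(q)}$. Let $I_q=\{i\in[n]:q_i=q\}$. Then $X=A\mathsf M+Z$, where $A$ has columns $\mathbf 1_{I_q}$. Our assumptions give
$$v^2d=\frac{\theta_nk^2}{n},\qquad \frac{vn}k=\sqrt{\frac{\theta_nn}{d}}=o(n^{-1/2}),\qquad vn\to0. \tag{3}$$

**Lemma A.1.** *With probability $1-o(1)$, the following hold.*

1. *Each $I_q$ has $(1\pm n^{-1/5})n/k$ elements, of which $(\eta\pm n^{-1/5})n/k$ have flipped labels. This item fails with probability at most $\exp(-cn^{1/10})$ for large $n$.*
2. *$\|\mathsf M\mathsf M^\top-r^2I\|_2\le Cr^2\sqrt{k/d}$ and $\|Z\mathsf M^\top\|_2\le Cr\sqrt n$.*
3. *$\max_{i\ne j}|\langle x_i,x_j\rangle|=o(d/n)$ and $\|XX^\top-dI\|_2=o(d)$.*
4. *For every $q$, $X\mu^{(q)}=r^2\mathbf 1_{I_q}+e_q$ with $\|e_q\|\le Cr\sqrt n$.*

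*Proof.* Item 1 follows from Bernstein's inequality, since $n/k\ge\sqrt n$. Item 2 follows from the standard singular value bounds for Gaussian matrices [Ver18, Theorem 4.6.1], applied to $\mathsf M$ and to the restriction of $Z$ to the row space of $\mathsf M$.

By Bernstein's inequality and a union bound, every entry of $XX^\top-dI$ is $O(r^2+\sqrt{d\log n})$. This is $o(d/n)$ by (3) and (A2), which gives item 3. Finally,
$$\|e_q\|\le\|A\|_2\|\mathsf M\mathsf M^\top-r^2I\|_2+\|Z\mathsf M^\top\|_2 .$$
Item 4 follows because $\|A\|_2\le\sqrt{2n/k}$ and $r\le\sqrt d$. ∎

### A.2 Proof of Proposition 3.1

Let $R_{\min}$ and $R_{\max}$ be the smallest and largest norms of the training inputs, and let $R=R_{\max}/R_{\min}$. The data are *$p$-orthogonal* if $R_{\min}^2\ge pR^2n\max_{i\ne j}|\langle x_i,x_j\rangle|$. We use two results about $p$-orthogonal data with $p\ge3\gamma^{-3}$.

- [FVBS23a, Proposition 3.3] The max-margin linear classifier is $\sum_is_iy_ix_i$, where $s_i>0$ and $\max_is_i/\min_is_i\le R^2(1+2/(pR^2-2))$.
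- [FVB+23], as stated in [FVBS23a, Lemma B.1 and the display after it] At a KKT point of (1), write $w_j=a_j\sum_i\lambda_iy_i\phi'_{ij}x_i$, where $\phi'_{ij}\in[\gamma,1]$ is a subgradient of $\phi$ at $\langle w_j,x_i\rangle$. Then $\frac1{2R_{\max}^2}<\lambda_i<\frac3{2\gamma^2R_{\min}^2}$ for all $i$, and $\operatorname{sign}f(x;W)=\operatorname{sign}\langle\sum_i\lambda_iy_ix_i,x\rangle$ for all $x$.

On the event of Lemma A.1, these apply with $p\to\infty$ and $R\to1$. For a KKT point, uniformly in $i$, $j$ and the width,
$$y_i\langle w_j,x_i\rangle/a_j=\lambda_id\,\phi'_{ij}+o(1)>0 .$$
So $\phi'_{ij}$ equals $1$ for half of the neurons and $\gamma$ for the other half. Since $\lambda_i>0$, complementary slackness gives
$$1=y_if(x_i;W)=\tfrac12(1+\gamma^2)\lambda_id+o(1).$$
After rescaling, every KKT classifier is therefore $\operatorname{sign}\langle u,\cdot\rangle$, where $u=\sum_is_iy_ix_i$ and $\max_i|s_i-1|=o(1)$.

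Item 3 gives $\|u\|^2=(1+o(1))nd$. If cluster $q$ has label $\sigma$, items 1 and 4 give
$$\frac{\langle u,\mu^{(q)}\rangle}{\sqrt{nd}}=\frac{r^2\sum_{i\in I_q}s_iy_i+O(rn)}{\sqrt{nd}}=\sigma(1-2\eta)\sqrt\theta+o(1),$$
because $rn/\sqrt{nd}=\sqrt{vn}\to0$. Thus, given $q_0$, the score $\langle u,x_0\rangle/\sqrt{nd}$ is Gaussian with mean $\tilde y_0(1-2\eta)\sqrt\theta+o(1)$ and variance $1+o(1)$. This proves the error formula.

The same holds for $H$, which corresponds to $s_i=1$. The difference of the two scores has mean $o(1)$, and it has variance $o(1)$ by item 3. Their signs therefore agree with probability $1-o(1)$. ∎

### A.3 Proof of Proposition 3.2

**Upper bound.** Here $r^4=(k\theta_n)kd/n\gg k^2$. Let $\mathcal B$ be the set of co-membership matrices of partitions of $[n]$ into at most $k$ parts of size at most $2n/k$. On the event of Lemma A.1 it contains $B^*=AA^\top$.

Write $(XX^\top-dI)/r^2=B^*+\Delta$, and let $\hat B\in\mathcal B$ be closest to this matrix in Frobenius norm. Then
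$$\|\hat B-B^*\|_F^2\le4\max_{B\in\mathcal B}|\langle\Delta,B\rangle| .$$
By item 2, $\Delta-(ZZ^\top-dI)/r^2$ has spectral norm $O\big(\frac nk(\sqrt{k/d}+\sqrt k/r)\big)=o(n/k)$. Each $B$ has nuclear norm $n$, so this part of $\Delta$ contributes $o(n^2/k)$.

If $B$ has part sizes $n_a$, then $\langle ZZ^\top-dI,B\rangle=\sum_an_a(\Gamma_a-d)$ for independent chi-squared variables $\Gamma_a$ with $d$ degrees of freedom. By [LM00, Lemma 1], with probability at least $1-2e^{-t}$ its absolute value is at most
$$2\Big(td\sum_an_a^2\Big)^{1/2}+2t\max_an_a .$$
Take $t=2n\log k$ and a union bound over at most $k^n$ matrices. We obtain
$$\|\hat B-B^*\|_F^2\le\frac{n^2}k\left[o(1)+O\left(\sqrt{\frac{\log k}{k\theta_n}}+\frac{\log k}{r^2}\right)\right]=o(n^2/k).$$

The squared norm of row $i$ of $\hat B-B^*$ is the size of the symmetric difference between the estimated and true parts containing $i$. Hence all but $o(k)$ of the sets $I_q$ differ from some estimated part in $o(n/k)$ elements. With probability $1-o(1)$, this holds for $q=q_0$.

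Give each estimated part $J$ the score $\sum_{i\in J}\langle x_i,x_0\rangle$. By items 3 and 4 and a Gaussian union bound, with probability $1-o(1)$ all scores equal
$$r^2|J\cap I_{q_0}|+O\big(rn/\sqrt k\big)+O\big(\sqrt{nd\log k/k}\big)=r^2\big(|J\cap I_{q_0}|+o(n/k)\big).$$
So the part that matches $I_{q_0}$ has the highest score. Its majority label is $\tilde y_0$ by item 1.

**Lower bound.** Give the learner $n'=\lceil2n/k\rceil$ samples from each cluster, together with their cluster indices. By item 1, it can simulate the original training set except with probability $o(1)$.

The posterior of $\mu^{(q)}$ is $\mathsf N(b_q,v'I)$, where $v'=v/(1+vn')$. The vectors $b_q$ are independent $\mathsf N(0,(v-v')I)$, and
$$d(v-v')\le dv^2n'\le(\tfrac12+o(1))\log k .$$
With probability $1-o(1)$, therefore, $\max_q\|b_q\|^2\le\frac34\log k$ and $\max_{q\ne q'}|\langle b_q,b_{q'}\rangle|=o(1)$.

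Given either value of $\tilde y_0$, the chi-squared divergence of the conditional law of $x_0$ from $\mathsf N(0,(1+v')I)$ is
$$\frac1{K^2}\sum_{q,q'}\exp\left(\frac{\langle b_q,b_{q'}\rangle}{1+v'}\right)-1\le\frac{k^{3/4}}K+o(1)=o(1),$$
where $q,q'$ range over that class. The two conditional laws thus have total variation distance $o(1)$. ∎

## B Proofs for Section 4

The proof has three steps.

1. We bound the low-degree correlation with a binary label in any additive Gaussian model (Lemma B.1).
2. We show that the clusters contribute little to this bound when $2\theta<1$ (Lemmas B.2 and B.3).
3. We optimize the bound and show that polynomials in $\tilde H$ attain it.

### B.1 A correlation bound for binary labels

For a formal power series $F(\zeta)=\sum_\nu F_\nu\zeta^\nu$ with real coefficients, define $\|F\|^2=\sum_\nu\nu!F_\nu^2$, with the corresponding inner product. Write $F^{(j)}$ for the homogeneous part of degree $j$, and $F_{\le D}$ for the truncation at degree $D$.

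If $F=\langle U,\zeta^{\otimes j}\rangle$ for a tensor $U$, then
$$\|F\|^2=\sum_{\pi\in S_j}\langle U,\pi U\rangle=j!\,\|\operatorname{Sym}U\|_F^2. \tag{4}$$
In particular, the norm is invariant under orthogonal changes of variables. Since symmetrization is a contraction, homogeneous $F$ and $F'$ of degrees $j$ and $j'$ satisfy
$$\|FF'\|^2\le\binom{j+j'}{j}\|F\|^2\|F'\|^2. \tag{5}$$

**Lemma B.1.** *Let $\sigma$ be uniform on $\{\pm1\}$. Let $Y=S+\Xi$, where $S$ has all moments and $\Xi$ is a standard Gaussian vector independent of $(\sigma,S)$. Let $M_\pm(\zeta)=\mathbb E[e^{\langle\zeta,S\rangle}\mid\sigma=\pm1]$, viewed as formal power series. Then for every formal power series $\Psi$ and every polynomial $g$ of degree at most $D$,*
$$\big(\mathbb E[\sigma g(Y)]\big)^2\le\mathbb E[g(Y)^2]\cdot\frac12\sum_\pm\big\|(1-\Psi/M_\pm)_{\le D}\big\|^2 .$$

*Proof.* For a polynomial $b$ of degree at most $D$, the Hermite expansion gives $\mathbb E\,b(\Xi)^2=\sum_\nu(\mathbb E\,\partial^\nu b(\Xi))^2/\nu!$. By Cauchy–Schwarz, every power series $F$ satisfies
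$$|\mathbb E[F(\partial)b(\Xi)]|\le\|F_{\le D}\|\,(\mathbb E\,b(\Xi)^2)^{1/2}. \tag{6}$$

Let $g_\pm(u)=\mathbb E[g(u+S)\mid\sigma=\pm1]$. Taylor's formula gives $g_\pm=M_\pm(\partial)g$, and Jensen's inequality gives $\frac12\sum_\pm\mathbb E\,g_\pm(\Xi)^2\le\mathbb E\,g(Y)^2$.

The polynomial $(\Psi/M_\pm)(\partial)g_\pm=\Psi(\partial)g$ does not depend on the sign. Therefore
$$\mathbb E[\sigma g(Y)]=\frac12\sum_\pm\pm\,\mathbb E\big[(1-\Psi/M_\pm)(\partial)g_\pm(\Xi)\big].$$
Now apply (6) and Cauchy–Schwarz. ∎

### B.2 The contribution of the clusters

From now on $\zeta=(\zeta_0,\dots,\zeta_n)$ with $\zeta_i\in\mathbb R^d$, and $G_{ij}=\langle\zeta_i,\zeta_j\rangle$. We identify $\alpha=(\alpha_{ij})_{i<j}$ with a loopless multigraph having $|\alpha|$ edges and no isolated vertices. Write $G^\alpha=\prod G_{ij}^{\alpha_{ij}}$ and $\alpha!=\prod\alpha_{ij}!$.

The polynomials $G^\alpha$ are not orthogonal. The next lemma shows that this costs very little.

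**Lemma B.2.** *For real coefficients $c_\alpha$,*
$$\Big\|\sum_{|\alpha|=\ell}c_\alpha G^\alpha\Big\|^2\le(d+2\ell)^\ell\sum_{|\alpha|=\ell}\alpha!\,c_\alpha^2 .$$

*Proof.* Spread $c_\alpha$ evenly over the $2^\ell\ell!/\alpha!$ sequences $(i_1,\dots,i_{2\ell})$ whose pairs $\{i_1,i_2\},\dots,\{i_{2\ell-1},i_{2\ell}\}$ form $\alpha$. This defines a tensor $U$ with $\|U\|_F^2=\sum_\alpha\alpha!\,c_\alpha^2/(2^\ell\ell!)$.

Let $J=I_d^{\otimes\ell}$. The polynomial in question is $\langle U\otimes J,\zeta^{\otimes2\ell}\rangle$. Since $\langle J,\pi J\rangle\ge0$, (4) shows that its squared norm is
$$\sum_{\pi\in S_{2\ell}}\langle U,\pi U\rangle\langle J,\pi J\rangle\le\|U\|_F^2\sum_{\pi\in S_{2\ell}}\langle J,\pi J\rangle .$$
By (4) again, the last sum is the squared norm of $\langle\zeta_0,\zeta_0\rangle^\ell$. Comparing coefficients in $\|e^{t\langle\zeta_0,\zeta_0\rangle/2}\|^2=(1-t^2)^{-d/2}$ shows that it equals $2^\ell\ell!\,d(d+2)\cdots(d+2\ell-2)$. ∎

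Put $\kappa=v/K$. For a set $V$ of indices, define
$$R_V=\mathbb E\exp\Big(\kappa\sum_{i<j\in V}\chi_{ij}G_{ij}\Big),$$
where $\chi_{ij}$ is as in (2) and the $q_i$ are independent and uniform on $[K]$.

**Lemma B.3.** *Let $V\subseteq[n]$ have $N\ge1$ elements, and let $\Lambda=R_V/R_{V\cup\{0\}}$. Then $\Lambda$ has constant term $1$ and no terms of odd degree. For $\ell\ge1$,*
$$\|\Lambda^{(2\ell)}\|^2\le\big((d+2\ell)\kappa^2N\big)^\ell\sum_{c\ge1}\left(\frac{K^2\ell^9}{N}\right)^c .$$

*Proof.* Write $\Lambda=\sum_\alpha b_\alpha\kappa^{|\alpha|}G^\alpha/\alpha!$. The first assertion is clear. For a set $E$ of edges, with parallel edges distinguished, let $\mathsf{fl}(E)=\mathbb E\prod_{e\in E}\chi_e$. Let $c(E)$ be the dimension of the cycle space of $E$.

**Part 1: moments.** We have $\chi_{ij}=\sum_{t=1}^{K-1}e^{2\pi\mathrm it(q_i-q_j)/K}$. Orient the edges and expand the product. This shows that $\mathsf{fl}(E)$ counts the assignments of nonzero residues modulo $K$ to the edges that have zero net flow at each vertex. Hence $0\le\mathsf{fl}(E)\le K^{c(E)}$, and $\mathsf{fl}(E)=0$ if $E$ has a vertex of degree one.

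**Part 2: the support of $\Lambda$.** The coefficients of $\log R_{V\cup\{0\}}$ are multiples of joint cumulants of the $\chi_e$. By independence, they vanish on disconnected multigraphs. The terms that avoid vertex $0$ form $\log R_V$. So $\log\Lambda$ is supported on connected multigraphs containing $0$. Unions of such multigraphs are of the same kind, so the same is true of $\Lambda-1$.

Expanding $\Lambda=R_V\sum_{j\ge0}(1-R_{V\cup\{0\}})^j$ gives
$$b_\alpha=\sum_{j\ge0}(-1)^j\sum_{(E_0,\dots,E_j)}\prod_{t=0}^j\mathsf{fl}(E_t). \tag{7}$$
The inner sum is over ordered partitions of the edges of $\alpha$ in which $E_0$ avoids vertex $0$ and may be empty, while $E_1,\dots,E_j$ are nonempty. By Part 1, $b_\alpha=0$ if $\alpha$ has a vertex of degree one.

It remains to consider connected $\alpha$ that contain $0$ and have minimum degree at least two. Let $\ell=|\alpha|$ and $c=c(\alpha)\ge1$. Then $\alpha$ has $\ell-c\ge1$ vertices other than $0$.

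**Part 3: the size of $b_\alpha$.** Cycle spaces of edge-disjoint subgraphs are linearly independent, so $\sum_tc(E_t)\le c$. Each term of (7) is therefore at most $K^c$ in absolute value. In a nonzero term each nonempty part contains a cycle, so $j\le c$.

In a nonzero term, the two edges at any vertex of degree two lie in the same part. These constraints divide the edges into at most $3c$ groups. Indeed, a cycle forms one group. Otherwise, the identity $\sum_i(\deg i-2)=2c-2$ shows that there are at most $2c-2$ vertices of degree at least three. Suppressing the other vertices then leaves at most $3c-3$ edges.

A nonzero term is determined by a map from the groups to $\{0,\dots,c\}$. Since $c+1\le\ell$, we obtain $|b_\alpha|\le K^c\ell^{3c}$.

**Part 4: counting.** Explore $\alpha$ from vertex $0$ as follows. Start at a visited vertex, follow an unused edge, and continue along unused edges until a previously visited vertex is reached. This is possible because every degree is at least two. Repeat until all edges are used.

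Each walk has one more edge than it has new vertices, so there are exactly $c$ walks. The multigraph is determined by the ordered list of its $\ell-c$ new vertices and by the start, end and length of each walk. There are thus at most $N^{\ell-c}\ell^{3c}$ choices of $\alpha$.

Since $\alpha!\ge1$, Lemma B.2 now gives
$$\|\Lambda^{(2\ell)}\|^2\le(d+2\ell)^\ell\kappa^{2\ell}\sum_{c\ge1}N^{\ell-c}\ell^{3c}\cdot K^{2c}\ell^{6c}.\qquad∎$$

### B.3 Proof of Theorem 4.2

The predictor $g_D$ is the orthogonal projection of $\tilde y_0$ onto $\tilde{\mathcal P}_D$. We first prove that
$$\limsup_{n\to\infty}\mathbb E\,g_D^2\le T(\theta). \tag{8}$$

Condition on the clean and observed training labels, and let $V_\sigma=\{i\in[n]:\tilde y_i=\sigma\}$. The projection can be computed separately for each value of these labels, and its conditional second moment is at most $1$. We may therefore restrict to the event that $\big||V_\sigma|-n/2\big|\le n^{2/3}$, which has probability $1-o(1)$. All estimates below are uniform on this event.

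**Part 1: factoring the generating functions.** Apply Lemma B.1 with $\sigma=\tilde y_0$ and $S=(\mu^{(q_i)})_{i=0}^n$. Integrating over the means gives
$$M_\sigma=\exp\Big(\frac v2\sum_{i=0}^nG_{ii}\Big)\,\mathbb E\Big[\exp\Big(v\sum_{i<j}\mathbf 1(q_i=q_j)G_{ij}\Big)\,\Big|\,\tilde y_0=\sigma\Big].$$
Given the labels, the $q_i$ are independent and uniform within their classes. By (2), the last expectation equals
$$\exp\Big(\kappa\sum_{\sigma'=\pm1}\sum_{i<j\in V_{\sigma'}}G_{ij}+\kappa\sum_{i\in V_\sigma}G_{0i}\Big)\,R_{V_\sigma\cup\{0\}}\,R_{V_{-\sigma}} .$$
Define
$$Q=\frac\kappa2\sum_{i=1}^n\tilde y_iG_{0i},\qquad\Lambda_\sigma=\frac{R_{V_\sigma}}{R_{V_\sigma\cup\{0\}}} .$$
We have $\kappa\sum_{i\in V_\sigma}G_{0i}=\frac\kappa2\sum_{i=1}^nG_{0i}+\sigma Q$. Hence $M_\sigma=M_0e^{\sigma Q}/\Lambda_\sigma$ for a series $M_0$ that does not depend on $\sigma$.

Fix finitely many real numbers $c_i,t_i$, independent of $n$, and choose $\Psi=M_0\sum_ic_ie^{t_iQ}$. Then
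$$1-\frac\Psi{M_\sigma}=(1-F_\sigma)-F_\sigma(\Lambda_\sigma-1),\qquad F_\sigma:=\sum_ic_ie^{(t_i-\sigma)Q}. \tag{9}$$

**Part 2: the main term.** We have $Q=\sqrt{\theta_n/d}\,\langle\zeta_0,\bar\zeta\rangle$, where $\bar\zeta=n^{-1/2}\sum_{i=1}^n\tilde y_i\zeta_i$. Orthogonal invariance and the multinomial theorem give
$$\|Q^j/j!\|^2=\binom{d+j-1}{j}\left(\frac{\theta_n}d\right)^j. \tag{10}$$
For fixed $s$ and $t$, it follows that $\langle e^{sQ},e^{tQ}\rangle=(1-st\theta_n/d)^{-d}\to e^{st\theta}$.

Let $p_t$ be the density of $\mathsf N(t\sqrt\theta,1)$, and let $\psi=\sum_ic_ip_{t_i}$. Since $\int p_sp_t/p_\sigma=e^{\theta(s-\sigma)(t-\sigma)}$, we obtain
$$\frac12\sum_\sigma\|1-F_\sigma\|^2\longrightarrow\mathcal J(\psi):=\frac12\sum_\sigma\int\frac{(p_\sigma-\psi)^2}{p_\sigma}.$$
The function $\psi^*=2p_1p_{-1}/(p_1+p_{-1})$ satisfies $1-\psi^*(x)/p_\sigma(x)=\sigma\tanh(\sqrt\theta\,x)$. Therefore $\mathcal J(\psi^*)=T(\theta)$.

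We claim that finite sums $\psi$ bring $\mathcal J(\psi)$ arbitrarily close to this value. If $\theta=0$, then $\psi^*=p_0$ is itself such a sum. If $\theta>0$, let $\varpi=1/p_1+1/p_{-1}$. The space $L^2(\varpi\,dx)$ contains $\psi^*$ and every $p_t$, and $\mathcal J$ is continuous on it. If $u$ is orthogonal to every $p_t$ in this space, then the two-sided Laplace transform of $u\varpi p_0$ converges absolutely and vanishes everywhere, so $u=0$. The span of the $p_t$ is thus dense, which proves the claim.

**Part 3: the remainder.** We have $(d+D)\kappa^2|V_\sigma|\to2\theta$ and $\epsilon_n:=K^2D^9/|V_\sigma|\to0$. Fix $\rho\in(2\theta,1)$. For large $n$, Lemma B.3 gives
$$\|\Lambda_\sigma^{(2\ell)}\|^2\le2\epsilon_n\rho^\ell\qquad(1\le\ell\le D/2).$$
By (10), $\|F_\sigma^{(2j)}\|\le C^{j+1}/\sqrt{j!}$ for $j\le D$, where $C$ depends only on the $c_i$ and $t_i$.

Choose $a,b>1$ with $1/a+1/b=1$ and $b\sqrt\rho<1$. The binomial theorem gives $\binom{2j+2\ell}{2j}\le a^{2j}b^{2\ell}$. By (5) and the triangle inequality,
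$$\big\|(F_\sigma(\Lambda_\sigma-1))_{\le D}\big\|\le C\sqrt{2\epsilon_n}\,\sum_{j\ge0}\frac{(aC)^j}{\sqrt{j!}}\,\sum_{\ell\ge1}(b\sqrt\rho)^\ell\longrightarrow0 .$$

A projection satisfies $\mathbb E[\tilde y_0g_D]=\mathbb E\,g_D^2$, also conditionally on the training labels. Lemma B.1 and (9) therefore give $\limsup\mathbb E\,g_D^2\le\mathcal J(\psi)$. Part 2 then yields (8).

**Part 4: identifying the optimizer.** Let $H_\infty=\sigma\sqrt\theta+\xi$, where $\sigma$ is a uniform sign and $\xi$ is an independent standard Gaussian. Appendix A.2, applied to the clean labels, shows that $(\tilde y_0,\tilde H)$ converges in distribution to $(\sigma,H_\infty)$.

Each moment of $\tilde H$ is bounded in $n$. To see this, condition on all cluster indices and labels. Then $\sqrt{nd}\,\tilde H$ is a sum of $d$ independent products of two centered jointly Gaussian variables. Their variances are at most $n+vn^2$ and $1+v$, and their covariance is at most $v|I_{q_0}|$ in absolute value. So $\tilde H$ has conditional variance $O(1)$, and its conditional mean is at most $\sqrt{\theta_n}\,|I_{q_0}|k/n$ in absolute value. The claim follows from Gaussian hypercontractivity and the moments of the binomial variable $|I_{q_0}|$. The same argument applies to $H$.

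Let $t(x)=\tanh(\sqrt\theta\,x)$, so that $\mathbb E[\sigma\mid H_\infty]=t(H_\infty)$ and $\mathbb E\,t(H_\infty)^2=T(\theta)$. Since $H_\infty$ has Gaussian tails, for each $\epsilon>0$ there is a polynomial $P$ with $\mathbb E(P-t)^2(H_\infty)\le\epsilon$. For large $n$ we have $P(\tilde H)\in\tilde{\mathcal P}_D$. By (8) and convergence of moments,
$$\begin{aligned}\mathbb E(g_D-P(\tilde H))^2&=\mathbb E\,g_D^2-2\,\mathbb E[\tilde y_0P(\tilde H)]+\mathbb E\,P(\tilde H)^2\\&\le\mathbb E(t^2-2tP+P^2)(H_\infty)+o(1)\le\epsilon+o(1).\end{aligned}$$
Also $\mathbb E(P-t)^2(\tilde H)\le\epsilon+o(1)$. Letting $\epsilon\to0$ proves the first assertion. The second follows because $\mathbb E(g_D-\tilde y_0)^2=1-\mathbb E\,g_D^2$. ∎

### B.4 Proof of Corollary 4.3

Let $h$ have degree $D$, and choose $g\in\mathcal P_D$ with $\mathbb E(h-g)^2\to0$. Since $\mathbb E[\tilde y_0g]=\mathbb E[g_Dg]$, Theorem 4.2 gives
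$$1-2\operatorname{err}(h)=\mathbb E[\tilde y_0h]=\mathbb E[t(\tilde H)h]+o(1)\le\mathbb E|t(H_\infty)|+o(1).$$
We have $\mathbb E|t(H_\infty)|=\mathbb E[\sigma\operatorname{sign}H_\infty]=1-2\Phi(-\sqrt\theta)$, which proves part 1.

The score $H$ has bounded moments and converges in distribution to a mixture of two Gaussians. As in Part 4 above, $\operatorname{sign}H$ can therefore be approximated in $L^2$, to any fixed accuracy, by a fixed polynomial in $H$. Proposition 3.1 now gives part 2.

Part 3 follows from Proposition 3.1 and Theorem 4.2, because $H=\tilde H$ when $\eta=0$ and $H_\infty$ has no atom at zero. ∎

## C Proof of Theorem 5.1

Let $\omega_i=1-\eta$ if $y_i=1$, and $\omega_i=\eta$ otherwise. Put
$$\beta=(1-\eta)^2+\eta^2>\tfrac12,\qquad L=\frac{\beta n}k,\qquad U=\frac{kL}2,\qquad\rho=\frac{v^2dL^2}U=2\beta\theta_n .$$
By assumption, $\rho$ tends to a limit greater than $1$. Choose $\ell=\lceil C\log n\rceil$ so that $n\rho^{-\ell}\to0$.

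A sequence $\mathbf i=(i_1,\dots,i_{\ell-1})$ of distinct training indices defines a cycle through the test point, with $i_0=i_\ell=0$. Let $\omega(\mathbf i)=\prod_{t=1}^{\ell-1}\omega_{i_t}$, and define
$$P=\frac1{v^\ell L^{\ell-1}(d)_\ell}\sum_{\mathbf i}\omega(\mathbf i)\sum_{\substack{a_1,\dots,a_\ell\in[d]\\\text{distinct}}}\ \prod_{t=1}^\ell[x_{i_{t-1}}]_{a_t}[x_{i_t}]_{a_t}.$$
We show that $\mathbb E(P-\mathbf 1(\tilde y_0=1))^2\to0$. The predictor $g=2P-1\in\mathcal P_{2\ell}$ then has the required property.

Condition on all cluster indices and labels. Let $\mathcal E$ be the event in item 1 of Lemma A.1. On $\mathcal E$:

- $\sum_{i\in I_q}\omega_i=(1+O(n^{-1/5}))L$ for each positive cluster;
- $\sum_{i\in I_q}\omega_i=(1-\beta+o(1))n/k\le(1-c_0)L$ for each negative cluster, where $c_0>0$ is a constant;
- $\sum_i\omega_i^2=(1+O(n^{-1/5}))U$.

Products of $O(\ell)$ factors $1+O(n^{-1/5})$ tend to $1$, and we absorb them into constants.

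**Part 1: the mean.** Let $B_{ij}=\mathbf 1(q_i=q_j)$ for $0\le i,j\le n$. The $d$ vectors $([x_i]_a)_{i=0}^n$ are independent $\mathsf N(0,\Sigma)$, where $\Sigma=I+vB$. The conditional mean of $P$ is therefore
$$L^{1-\ell}\sum_{\mathbf i\subseteq I_{q_0}}\omega(\mathbf i).$$
Since $\omega_i\le1$ and $\ell^2=o(L)$, this equals $\mathbf 1(\tilde y_0=1)+o(1)$ on $\mathcal E$.

**Part 2: a variance bound.** For an edge $e=\{i,j\}$, write $[x_i]_a[x_j]_a=vB_e+Y_{a,e}$. The vectors $Y_a$ are independent and centered. Their covariance has spectral norm at most $\|\Sigma\|_2^2$. Indeed, if $\Theta$ is symmetric with zero diagonal, then
$$\operatorname{Var}\Big(\sum_e\Theta_eY_{a,e}\Big)=\tfrac12\operatorname{tr}(\Theta\Sigma\Theta\Sigma)\le\|\Sigma\|_2^2\sum_e\Theta_e^2 .$$

For a set $S$ of edges, let $\Omega_S$ be the sum of $\omega(\mathbf i)$ over the cycles that contain $S$ and whose other edges all lie within clusters. Expanding the definition of $P$ gives
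$$P=L^{1-\ell}\sum_S\frac{\Omega_S}{v^{|S|}(d)_{|S|}}\sum_{a:S\hookrightarrow[d]}\ \prod_{e\in S}Y_{a(e),e},$$
where the inner sum is over injective maps.

Terms that use different sets of coordinates are orthogonal. For a fixed set of $s$ coordinates, the terms form a multilinear function of $s$ independent vectors $Y_a$. Its second moment is at most
$$L^{2-2\ell}\,\|\Sigma\|_2^{2s}\,\frac{s!}{v^{2s}(d)_s^2}\sum_{|S|=s}\Omega_S^2 .$$
There are $\binom ds$ such sets, and $(d)_s\ge d^s/2$ for $s\le\ell$. The conditional variance therefore satisfies
$$\operatorname{Var}P\le2\|\Sigma\|_2^{2\ell}\,L^{2-2\ell}\sum_{S\ne\emptyset}(v^2d)^{-|S|}\,\Omega_S^2. \tag{11}$$

For large $n$, (3) gives $\|\Sigma\|_2\le2$ and $v^2d\ge1/n$ for every assignment of clusters. So the conditional second moment of $P$ is always at most $n^{O(\ell)}$. The complement of $\mathcal E$ thus contributes at most $\exp(O(\log^2n)-cn^{1/10})=o(1)$ to the mean squared error. On $\mathcal E$ we have $\|\Sigma\|_2=1+O(vn/k)$, and so $\|\Sigma\|_2^{2\ell}\to1$.

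**Part 3: counting pairs of cycles.** Work on $\mathcal E$, and expand $\Omega_S^2$ in (11) as a sum over pairs of cycles. If $S$ is a whole cycle, the two sequences agree up to reversal. These terms contribute
$$O\big(L^{2-2\ell}(v^2d)^{-\ell}U^{\ell-1}\big)=O\big(\rho^{1-\ell}/(v^2d)\big)=O(n\rho^{-\ell})=o(1).$$

Otherwise $S$ consists of $c\ge1$ vertex-disjoint paths with $s$ edges in total. It has $s-c$ interior vertices and $2c$ endpoints, and each cycle has $\ell-s-c$ further vertices. Fix a *pattern*, by which we mean the positions of these paths in the first cycle and their positions and orientations in the second. For given $c$ there are at most $(2\ell^3)^c$ patterns.

Removing $S$ from either cycle leaves $c$ arcs, each contained in one cluster. The clusters of the arcs of the first cycle determine those of the second, because both families of arcs have the same set of endpoints. There are at most $k^c$ choices of these clusters.

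Now sum over the vertices, dropping all distinctness constraints. An interior vertex of $S$ contributes $U$. Every other vertex lies in a prescribed cluster and contributes at most $L$, since $\omega_i^2\le\omega_i$. If vertex $0$ were summed like the others, the pattern would contribute at most a constant times
$$L^{2-2\ell}(v^2d)^{-s}\,k^c\,U^{s-c}L^{2\ell-2s}=\rho^{-s}(2/L)^cL^2 .$$
Since vertex $0$ is fixed, we divide this quantity by:

- $U=kL/2$, if $0$ is an interior vertex of $S$;
- $kL$, if $0$ is an endpoint of $S$, because the cluster of its arc is also fixed;
- $kL^2$, if $0$ is not a vertex of $S$, because it was then counted in both cycles.

When $c=1$ and $0$ is a vertex of $S$, there are at most $2(s+1)$ patterns for each $s$. They contribute
$$O\Big(\frac1k\sum_{s\ge1}(s+1)\rho^{-s}\Big)=O(1/k).$$
The remaining patterns contribute
$$O\Big(\frac{\ell^3}{kL}+\frac Lk\sum_{c\ge2}\Big(\frac{4\ell^3}L\Big)^c\Big)=O(\ell^6/n).$$
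Both bounds vanish. Together with Parts 1 and 2, this proves the first assertion of the theorem.

**Part 4: computation.** We use color coding [AYZ95], as in [HS17]. Give each training index and each coordinate an independent uniform color from $[2\ell-1]$. The $2\ell-1$ training indices and coordinates in a term of $P$ receive distinct colors with the same probability $\pi\ge e^{-2\ell}$ for every term.

Let $P'$ be $\pi^{-1}$ times the sum of the terms with distinct colors. Dynamic programming over the current index and the set of colors used computes $P'$ in $2^{O(\ell)}nd$ operations. Given the data, $P'$ is an unbiased estimate of $P$.

The entries of $\Sigma$ and the coefficients of $P$ are nonnegative. By Isserlis' formula, the product of any two terms of $P$ therefore has nonnegative expectation. Hence $\mathbb E\,P'^2\le\pi^{-2}\,\mathbb E\,P^2=O(\pi^{-2})$.

The average $\hat P$ of $P'$ over $\lceil n\pi^{-2}\rceil=n^{O(1)}$ independent colorings satisfies $\mathbb E(\hat P-P)^2=O(1/n)$. The classifier $\operatorname{sign}(2\hat P-1)$ thus has clean error $o(1)$. ∎

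## References

[AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.

[BLR26] A. Buna, S. X. Liu, P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.

[BMV+18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[CL21] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

[EGV24] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[EGV25] B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

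[FCB22] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. arXiv:2202.05928.

[FJSW26] D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[FVB+23] S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.

[FVBS23a] S. Frei, G. Vardi, P. Bartlett, N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462.

[FVBS23b] S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. arXiv:2303.01456.

[Has25] I. Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. arXiv:2505.16204.

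[HS17] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[KGM+24] K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.

[LDB+16] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918.

[Li26] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[LPLL25] B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*, 2025.

[MKL+20] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*, 2020.

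[MW22] A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[SW25] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YWY+16] X. Yi, Z. Wang, Z. Yang, C. Caramanis, H. Liu. More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. *NeurIPS*, 2016.
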